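# Eliciting Honest Binary Feedback by Comparing Posterior Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reputation system can charge each buyer the squared distance between the seller's posterior mean quality after his report and her posterior mean $k$ reports later. Miller, Resnick, and Zeckhauser (2002) showed by example that this rule can reward lying. We find how large the lag $k$ must be when feedback is binary and public, quality is the probability of a good outcome, and the prior is any nondegenerate distribution on $(0,1)$. The threshold is a curvature $K$ of the prior. It is zero exactly for beta priors, and infinite unless the prior has a sufficiently smooth positive density. If $k>K$, every sufficiently late buyer strictly prefers honesty when the others are honest. If $k<K$, every sufficiently late buyer gains by lying after some history. One lag can serve all buyers if and only if $K$ is finite. Among Bregman divergences whose generators have a continuous positive second derivative, only multiples of squared distance can work with a fixed lag.

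## 1 Introduction

A site that cannot verify its ratings can still see how well they hold up. It can record a seller's reputation just after a buyer reports, wait for more reports, and charge the buyer according to how far the reputation has moved. Settlement then requires only two published numbers.

Miller, Resnick, and Zeckhauser (2002, hereafter MRZ) consider this scheme in their Section 4, with the posterior mean as the reputation and squared distance as the charge. They observe that it works when a report cannot affect the variance of the later mean. They then give an example in which a lie removes that variance altogether, and they set the scheme aside. This leaves open how far their sufficient condition can be relaxed, and whether waiting for more reports repairs the rule.

We answer both questions for binary feedback. Let quality $\theta\in(0,1)$ be the probability of a good transaction, with a prior $p$ that is not a point mass. When $p$ has a sufficiently smooth positive density, put

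$$
\psi(\theta)=\frac{\big(\theta(1-\theta)p(\theta)\big)'}{p(\theta)},\qquad K(p)=2\,\operatorname*{ess\,sup}_{\theta}\ \theta(1-\theta)\,|\psi''(\theta)|.
$$

For all other priors put $K(p)=\infty$. We show that lags above $K(p)$ make all sufficiently late buyers honest, and that lags below it fail for all sufficiently late buyers. For instance, a density proportional to $e^{\lambda\theta}$ has $K=|\lambda|$. With $\lambda=4.5$, five later reports are eventually enough and four are not.

The lower bound assumes no smoothness. Honesty itself forces the prior to have a positive, twice differentiable density. In particular, every prior on two or more but finitely many qualities defeats every fixed lag.

Section 2 discusses earlier work. Section 3 establishes the threshold. Section 4 considers other distances, and section 5 concludes.

## 2 Later Reputations as Benchmarks

The main mechanism of MRZ, developed further in Miller, Resnick, and Zeckhauser (2005), scores a report against another buyer's report. Kong and Schoenebeck (2018) give a version for reported posteriors. In de Alfaro and Faella (2016), a reviewer's accuracy is judged against the average of later ratings. In each design the rater's own report is left out of the benchmark. A later posterior is harder to use because it incorporates that report.

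The closest work is Srinivasan, Karger, and Chen (2023). They score forecasts of a binary event by cross-entropy against a later forecast. They obtain truthfulness when enough independent signals intervene to wash out the forecaster's influence on his benchmark. Our positive result needs no such dilution. With a fixed lag, a late buyer's lie moves the benchmark by almost exactly as much as it moves the current reputation. We also obtain a matching necessary condition.

Beta priors are classically characterized by posterior means that are linear in the number of successes (Diaconis and Ylvisaker, 1979; see Zabell, 1982, on W. E. Johnson's earlier argument). Our lower bound proves an approximate form of this characterization along the way. The integration by parts in Lemma 2 is the one Diaconis and Ylvisaker use for conjugate priors. The determinant identity in Lemma 3 is a standard tool of total positivity (Karlin, 1968).

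## 3 The Lag Needed for Honest Feedback

### Formulation

The seller's quality $\theta$ has a commonly known prior $p$ on $(0,1)$. Throughout, $p$ is not a point mass. Risk neutral buyers $1,2,\dots$ receive signals that, given $\theta$, are independent and positive with probability $\theta$. This is MRZ's sequential model with two signals, except that we allow infinitely many types.

Each buyer sees the earlier reports and his own signal, and then reports a signal. The center takes reports at face value. After $a$ positive reports out of $n$ it publishes

$$
m_n(a)=\frac{\int\theta^{a+1}(1-\theta)^{n-a}\,dp}{\int\theta^{a}(1-\theta)^{n-a}\,dp}.
$$

This formula also defines $m_n(a)$ for real $a\in[0,n]$, and it is strictly increasing in $a$. Denote its first and second differences by

$$
d_n(a)=m_n(a+1)-m_n(a),\qquad s_n(a)=d_n(a+1)-d_n(a).
$$

Bayes' rule gives

$$
d_n(a)=\frac{\operatorname{Var}\theta}{E\theta\,E(1-\theta)}, \tag{1}
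$$

where the moments are those of the posterior after $a$ positives out of $n-1$.

Fix a buyer $n$ and an integer lag $k\ge1$, and write $N=n+k$. Suppose the other buyers are honest. Let $J$ count the positives among the next $k$ signals, and let $P_a$ be its law when $a$ of the first $n$ signals are positive. If the true count is $a$ and buyer $n$'s report makes the recorded count $a'$, his expected charge is

$$
C(a'|a)=E_a\big[m_N(a'+J)-m_n(a')\big]^2.
$$

**Definition:** Lag $k$ is *honest for buyer $n$* if, for $a=0,\dots,n-1$,

$$
C(a+1|a)\ge C(a|a)\quad\text{and}\quad C(a|a+1)\ge C(a+1|a+1). \tag{2}
$$

It is *strictly honest* if all these inequalities are strict.

Every history has positive probability, so truthful reporting is a Nash equilibrium exactly when (2) holds for every buyer. Following MRZ, the center can balance the budget by paying buyer $n$'s charge to buyer $n+k+1$, who cannot affect it.

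Let $v(\theta)=\theta(1-\theta)$ and $\chi(\theta)=\theta\ln\theta+(1-\theta)\ln(1-\theta)$, so that $\chi''=1/v$.

**Definition:** Suppose $p$ has a positive, continuously differentiable density, also written $p$, and let $\psi=(vp)'/p$. The *curvature* $K(p)$ is the least $K\ge0$ for which $\frac K2\chi+\psi$ and $\frac K2\chi-\psi$ are both convex. If there is no such density or no such $K$, then $K(p)=\infty$.

The convexity condition says that $\psi'$ is locally Lipschitz and $2v|\psi''|\le K$ almost everywhere. Thus $K(p)=0$ exactly when $\psi$ is affine, that is, when $p$ is a beta distribution.

### The Gain from a Lie

A lie has two effects. It biases the current reputation as a forecast of the later one, which is costly. It also changes the variance of the later reputation, which may help.

**Lemma 1:** *Let $0\le a\le n-1$, and let $\underline d$ and $\bar d$ be the least and greatest of $d_N(a),\dots,d_N(a+k)$. Then*

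$$
\begin{aligned}
C(a+1|a)-C(a|a)&=b^2+\sum_{i=0}^{k-1}w_i\,s_N(a+i),\\
C(a|a+1)-C(a+1|a+1)&=b'^2-\sum_{i=0}^{k-1}w_i'\,s_N(a+i).
\end{aligned}
$$

*Here $b$ and $b'$ lie between $k\underline d\,d_n(a)$ and $k\bar d\,d_n(a)$. The weight $w_i$ lies between $2\underline d\gamma_i$ and $2\bar d\gamma_i$, where the numbers $\gamma_i=\operatorname{Cov}_a(1\{J>i\},J)$ are positive and sum to $\operatorname{Var}_aJ$. The same holds for $w_i'$ with $P_{a+1}$ in place of $P_a$.*

**Proof of Lemma 1:** Let $X=m_N(a+J)$ and $Y=m_N(a+1+J)$. Since $m_n(a)=E_aX$ and $m_n(a+1)=E_{a+1}Y$,

$$
C(a+1|a)-C(a|a)=(E_{a+1}Y-E_aY)^2+\operatorname{Cov}_a(Y-X,\,X+Y).
$$

Now $Y-X=d_N(a)+\sum_i s_N(a+i)1\{J>i\}$. This gives the first formula, with $b=E_{a+1}Y-E_aY$ and $w_i=\operatorname{Cov}_a(1\{J>i\},X+Y)$. The bounds on $w_i$ hold because nondecreasing functions of $J$ have nonnegative covariance.

Write $\operatorname{logit}x=\ln(x/(1-x))$. By Bayes' rule,

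$$
\ln\frac{P_{a+1}(j)}{P_a(j)}=\operatorname{logit}m_{N-1}(a+j)-\operatorname{logit}m_{n-1}(a). \tag{3}
$$

This increases in $j$, so $P_{a+1}$ stochastically dominates $P_a$. Their means differ by $kd_n(a)$, which gives the bounds on $b$. The second formula follows in the same way, with $b'=E_{a+1}X-E_aX$. ■

For a beta prior $s_N=0$, which is the case covered by MRZ's observation. For other smooth priors, both effects turn out to be of order $n^{-4}$ at interior histories. The cost is proportional to $k^2$ and the benefit to $k$. This is why the threshold does not grow with $n$.

### Sufficient Lags

In this subsection $K=K(p)$ is finite. We compare $p$ with a beta prior in a way that covers all histories, including nearly unanimous ones.

**Lemma 2:** *There are $\alpha,\beta>0$ and a continuous function $h$ on $[0,1]$, with $\omega=\max h-\min h\le\pi^2K/6$, such that $p\propto\theta^{\alpha-1}(1-\theta)^{\beta-1}e^{h}$. Moreover,*

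$$
Nm_N(a)=a+E[\psi(\theta)\mid a\text{ positives out of }N]. \tag{4}
$$

**Proof of Lemma 2:** Since $|\psi''|\le K/(2v)$, the derivative $\psi'$ grows at most logarithmically at the endpoints. Hence $\psi$ extends continuously to $[0,1]$. Put $\alpha=\psi(0)$, $\beta=-\psi(1)$, and $\xi=\psi-\alpha(1-\theta)+\beta\theta$. The functions $\frac K2\chi\pm\xi$ are convex and vanish at both endpoints, so $|\xi|\le\frac K2|\chi|$.

Integrating $(\ln vp)'=\psi/v$ gives the stated form of $p$, with $h'=\xi/v$. The bound on $\omega$ follows from $\int_0^1|\chi|/v=\pi^2/3$. Integrability of $p$ forces $\alpha,\beta>0$.

Finally, $\theta^a(1-\theta)^{N-a}vp$ vanishes at both endpoints. Its derivative is $\theta^a(1-\theta)^{N-a}p\cdot(a-N\theta+\psi)$, and integrating this gives (4). ■

Use hats for quantities computed from the Beta$(\alpha,\beta)$ prior, and let $S_\ell=\ell+\alpha+\beta$. Consider a history of length $\ell$ and a bounded function $G\ge0$ of $r\le3$ independent draws from the posterior. The ratio of the two posterior densities is $e^h/\hat Ee^h$. Therefore $EG/\hat EG$ lies between $e^{-r\omega}$ and $e^{r\omega}$.

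More is true if $\hat EG\ge c(\ell+1)^{-c'}\sup G$ for fixed $c,c'>0$. In that case $EG/\hat EG\to1$ as $\ell\to\infty$, uniformly over histories and over such $G$. To see this, recall that a Beta$(A,B)$ variable is farther than $\delta$ from its mean with probability at most $2e^{-2(A+B+1)\delta^2}$ (Marchal and Arbel, 2017). Such draws contribute negligibly to both expectations. On the remaining draws $h$ is nearly constant, by uniform continuity.

We apply this comparison to finitely many families of functions, always at histories of length at least $n-1$. Each family meets the polynomial lower bound, as its explicit beta expectation shows. So there are numbers $\omega_n\le\omega$, depending only on $p$ and tending to zero, such that in every application

$$
e^{-r\omega_n}\le EG/\hat EG\le e^{r\omega_n}. \tag{5}
$$

For example, take $G$ to be $\theta$, $1-\theta$, and $(\theta_1-\theta_2)^2/2$ in (1). Since $\hat d_\ell=1/S_\ell$,

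$$
e^{-4\omega_n}\le S_\ell\,d_\ell(i)\le e^{4\omega_n}\qquad(\ell\ge n,\ \ i=0,\dots,\ell-1). \tag{6}
$$

Second differences involve cancellation, so (5) does not apply to them directly. We first bound them by the integral of a nonnegative function.

**Lemma 3:** *For $i=0,\dots,N-2$,*

$$
|s_N(i)|\le\frac{K\,e^{6\omega_n}}{2S_N\,(i+1+\alpha)(N-i-1+\beta)}.
$$

**Proof of Lemma 3:** Let $\nu$ be the posterior after $i$ positives out of $N-2$. For $j=0,1,2$, let $E^j$ denote expectation after $i+j$ positives out of $N$. This reweights $\nu$ by $q_j=\theta^j(1-\theta)^{2-j}$. For $\phi$ continuous on $[0,1]$, let $D(\phi)$ be the determinant with rows $(1,E^j\theta,E^j\phi)$:

$$
D(\phi)=d_N(i)\,(E^2\phi-E^1\phi)-d_N(i+1)\,(E^1\phi-E^0\phi).
$$

By (4), $E^{j+1}\psi-E^j\psi=Nd_N(i+j)-1$. Hence $D(\psi)=s_N(i)$.

Let $W=\prod_{l<l'}(\theta_{l'}-\theta_l)$ for three points $\theta_1,\theta_2,\theta_3$. Then $\det[q_j(\theta_l)]=W$ and $\det[1,\theta_l,\phi(\theta_l)]=W\phi[\theta_1,\theta_2,\theta_3]$, where the last factor is the second divided difference. The integral form of the Cauchy–Binet formula gives

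$$
D(\phi)=\frac{\int W^2\,\phi[\theta_1,\theta_2,\theta_3]\,d\nu^3}{6\prod_{j}\int q_j\,d\nu}. \tag{7}
$$

The integrand is bounded, and it is nonnegative when $\phi$ is convex. Taking $\phi=\frac K2\chi\pm\psi$ yields $|s_N(i)|\le\frac K2D(\chi)$.

Under Beta$(A,S_N-A)$, the mean of $\theta\ln\theta$ is $A[\Psi(A+1)-\Psi(S_N+1)]/S_N$, where $\Psi$ is the digamma function. Its second difference over $A,A+1,A+2$ is $1/(S_N(A+1))$. Adding the corresponding term for $1-\theta$, we obtain

$$
\hat D(\chi)=\frac1{S_N\,(i+1+\alpha)(N-i-1+\beta)}. \tag{8}
$$

Applying (5) to the four integrals in (7) shows that $D(\chi)/\hat D(\chi)$ lies between $e^{-6\omega_n}$ and $e^{6\omega_n}$. ■

**Proposition 1:** *Suppose $K=K(p)<\infty$. There is an $n_0$ such that every lag $k>K$ is strictly honest for every buyer $n\ge n_0$. Every lag $k>Ke^{47K}$ is strictly honest for all buyers.*

**Proof of Proposition 1:** Exchanging the two signals leaves $K$ unchanged, so it is enough to treat the first inequality in (2). Put $A=a+\alpha$ and $B=n-a+\beta$, so that $A+B=S_n$. Define

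$$
Q=\sum_{i=0}^{k-1}\frac{\gamma_i}{(A+i)(B+k-1-i)}.
$$

We first compute $\hat Q$. Let $f_k$ be the beta-binomial law with $k$ trials and parameters $A,B$. For $0\le i<k$, put

$$
T(i)=f_k(i)(k-i)(A+i)=f_k(i+1)(i+1)(B+k-1-i),
$$

and put $T(-1)=0$. Then $T(i)-T(i-1)=f_k(i)(kA-iS_n)$, and summing gives $\hat\gamma_i=T(i)/S_n$. By exchangeability,

$$
f_k(i)\,\frac{k-i}{k}=f_{k-1}(i)\,\frac{B+k-1-i}{S_n+k-1}.
$$

Therefore $\hat Q=k/(S_n(S_n+k-1))\le k/S_n^2$.

Next let $\Phi(j)=\sum_{i<j}[(A+i)(B+k-1-i)]^{-1}$. By the Cauchy–Schwarz inequality, $\Phi$ is bounded by a constant depending only on $\alpha$ and $\beta$. For an independent copy $J'$ of $J$,

$$
Q=\tfrac12E\big[(\Phi(J)-\Phi(J'))(J-J')\big].
$$

Thus $Q$ is the expectation of a nonnegative function of two posterior draws, and this function is $O(k)$. Add to it the nonnegative constant that brings its beta expectation up to $k/S_n^2$. Then (5) applies uniformly in $k$ and gives $Q\le e^{2\omega_n}k/S_n^2$.

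Combining this with (6) and Lemmas 1 and 3,

$$
C(a+1|a)-C(a|a)\ \ge\ \frac{k}{S_n^2S_N^2}\left(k\,e^{-16\omega_n}-K\,e^{12\omega_n}\right).
$$

The right side is positive when $k>Ke^{28\omega_n}$. For large $n$ we have $Ke^{28\omega_n}<\lfloor K\rfloor+1$, which proves the first claim. The second follows from $28\omega_n\le28\pi^2K/6\le47K$. ■

### Necessary Lags

We now drop all smoothness assumptions. The prior may have atoms, gaps, or a singular part. We first show that honesty makes reputations move in steps of roughly equal size.

This step will be used again in section 4, so we prove it for a wider class of charges. Call $\Lambda(x,y)=(y-x)^2g(x,y)$ a *regular distance* if $g$ is positive and continuous on $(0,1)^2$. Honesty under $\Lambda$ means (2) with $C(a'|a)=E_a\Lambda(m_n(a'),m_N(a'+J))$.

In this subsection $k$ is fixed, and limits are taken along an infinite set of buyers for whom lag $k$ is honest. Estimates are uniform for $a/N$ in any fixed compact subinterval of $(0,1)$. We write $x\asymp y$ if $x/y$ is bounded above and away from zero, and $x\sim y$ if $x/y\to1$.

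**Lemma 4:** *Suppose lag $k$ is honest for infinitely many buyers under a regular distance. Then:*

*(a) $d_N(a)\asymp1/n$, and $d_\ell(a+i)\sim d_N(a)$ for $n\le\ell\le N$ and bounded $i$.*

*(b) For each $r\ge1$, the $r$th derivative of $m_N$ is $O(n^{-(r+1)/2})$.*

*(c) $m_N(a)=a/N+o(1)$.*

**Proof of Lemma 4:** The posterior is proportional to $e^{-N\,\mathrm{KL}(a/N\|\theta)}dp(\theta)$, where KL is binary relative entropy. Two facts follow.

- The mean $m_N(a)$ stays away from 0 and 1. This is because KL diverges as $\theta$ approaches either endpoint, while it is bounded on a compact set of positive prior mass.
- If $a/N\to x$ and $x\in(0,1)$ is in the support of $p$, then $m_N(a)\to x$. This is because $\mathrm{KL}(x\|\theta)$ vanishes only at $x$, and every neighborhood of $x$ has positive mass.

Fix two support points $x_1<x_2$ in $(0,1)$. We may enlarge the compact interval so that both lie in its interior.

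*Step sizes.* Put $V(a)=C(a|a)$ and $R(a)=m_N(a+k)-m_N(a)$. By the first fact every $P_a(j)$ is bounded away from zero, so $V(a)\asymp R(a)^2$. Honesty gives

$$
V(a)\le C(a+1|a)\le V(a+1)\max_j\frac{P_a(j)}{P_{a+1}(j)},
$$

and likewise with $a$ and $a+1$ exchanged. Both posterior means in (3) are averages of $m_N(a),\dots,m_N(a+k+1)$. Hence

$$
|\ln V(a+1)-\ln V(a)|=O\big(m_N(a+k+1)-m_N(a)\big).
$$

The right sides have a bounded sum over $a$, so all the $R(a)$ in the interval are within a constant factor of each other. Their sum is at most $k$. By the second fact it is at least $x_2-x_1-o(1)$. Thus $R(a)\asymp1/n$, and in particular $d_N=O(1/n)$.

*Derivatives.* Let $L(z)=\ln\int\theta^z(1-\theta)^{N+1-z}dp$. Its derivatives at $z$ are the cumulants of $\eta=\operatorname{logit}\theta$ under the corresponding posterior. It is convex, and $\operatorname{logit}m_N(z)=L(z+1)-L(z)$ lies between $L'(z)$ and $L'(z+1)$. Since $d_N=O(1/n)$, the function $L'$ varies by $O(n^{-1/2})$ on $[z-\sqrt n,z+\sqrt n]$. Therefore

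$$
\ln E\,e^{\pm\sqrt n(\eta-E\eta)}=L(z\pm\sqrt n)-L(z)\mp\sqrt n\,L'(z)=O(1).
$$

It follows that the $r$th central moment and the $r$th cumulant of $\eta$ are $O(n^{-r/2})$ for $r\ge2$. So the $r$th derivative of $\operatorname{logit}m_N$ is $O(n^{-(r+1)/2})$ for $r\ge1$. The chain rule gives (b).

In particular $s_N=O(n^{-3/2})$. Together with $R(a)\asymp1/n$, this proves (a) for $\ell=N$. The other cases follow by repeated use of the identity

$$
d_{\ell-1}(a)=m_{\ell-1}(a+1)\,d_\ell(a+1)+\big(1-m_{\ell-1}(a)\big)\,d_\ell(a).
$$

*Location.* Suppose $a/N\to x$ and $m_N(a)\to y$ along a subsequence. By (1) and (a) the posterior variance tends to zero, so $y$ is in the support of $p$. The two facts give $y\in(0,1)$ and $m_N(\lfloor Ny\rfloor)\to y$. The lower bound in (a), applied on an interval containing $x$ and $y$, now forces $x=y$. This proves (c). ■

Each predictive probability for the next $k$ signals lies between $m_N(a)$ and $m_N(a+k+1)$. So Lemma 4 also shows that $P_a$ and $P_{a+1}$ are within $O(1/n)$ of the binomial law with parameters $k$ and $m_N(a)$.

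Lemma 4 bounds $s_N$ only by $O(n^{-3/2})$. We next improve this to order $n^{-3}$, with the exact constant, and then recover the prior from its posterior means.

**Proposition 2:** *If lag $k$ is honest under squared distance for infinitely many buyers, then $K(p)\le k$.*

**Proof of Proposition 2:** *Step 1: the second differences.* Let

$$
\tau(a)=\frac{k\,d_N(a)^3}{2v(a/N)}\asymp n^{-3}.
$$

In Lemma 1, both $b^2$ and $b'^2$ are asymptotic to $k^2d_N(a)^4$. Both sets of weights have sum asymptotic to $2k\,d_N(a)\,v(a/N)$. Honesty therefore says that one weighted average of $s_N(a),\dots,s_N(a+k-1)$ is at least $-(1+o(1))\tau(a)$, and that another is at most $(1+o(1))\tau(a)$.

We must rule out cancellation within these averages. By continuity, each interval $[a,a+k-1]$ contains a real point at which $s_N=O(n^{-3})$. Let $H=\lfloor n^{1/8}\rfloor$, and choose such a point in each of the four intervals starting at $a$, $a+H$, $a+2H$, and $a+3H$. For $r=1,2,3$, the mean value theorem for divided differences gives a point of $[a,a+4H]$ at which $s_N^{(r)}=O(n^{-3}H^{-r})$.

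By Lemma 4(b), $s_N^{(4)}=O(n^{-7/2})=O(n^{-3}H^{-4})$ throughout this interval. Integrating three times gives $s_N'=O(n^{-3}/H)$ throughout. Both weighted averages thus equal $s_N(a)+o(n^{-3})$, and so $|s_N(a)|\le(1+o(1))\tau(a)$.

It follows that $d_N$ varies by only $O(n^{-2})$ as $a/N$ ranges over the compact interval. By Lemma 4(c), $Nd_N\to1$. Hence

$$
N^3|s_N(a)|\le\frac{k+o(1)}{2v(a/N)}. \tag{9}
$$

*Step 2: compactness.* Fix $I=[\delta,1-\delta]$ with the support points $x_1,x_2$ in its interior. Define $u_N(a/N)=Nm_N(a)-a$ at integers $a$, and interpolate linearly. Its second difference quotients are $N^3s_N$. Let $t_N$ be the affine function that agrees with $u_N$ at the endpoints of $I$. By (9), the functions $u_N-t_N$ are uniformly bounded and uniformly Lipschitz on $I$. We claim that the $t_N$ are bounded too.

Let $\pi_N(a)$ be the prior probability of $a$ positives among $N+1$ signals. By the law of large numbers, the law of $a/N$ under $\pi_N$ converges weakly to $p$. With $x=a/N$, Bayes' rule and Lemma 4(c) give

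$$
\ln\frac{\pi_N(a+1)}{\pi_N(a)}=\operatorname{logit}m_N(a)-\operatorname{logit}\frac{a+1}{N+2}
=\frac{1+o(1)}{Nv(x)}\,\big[u_N(x)-v'(x)+o(1)\big]. \tag{10}
$$

Suppose the $t_N$ were unbounded. Along a subsequence, $\|t_N\|_\infty\to\infty$ and $t_N/\|t_N\|_\infty$ converges to a nonzero affine function. This function cannot vanish at both $x_1$ and $x_2$. Near one of those points, then, $N$ times (10) tends uniformly to $+\infty$ or uniformly to $-\infty$.

Shifting a small neighborhood of that point slightly to the right or left, respectively, multiplies its $\pi_N$-mass by a factor tending to infinity. Its mass must therefore tend to zero. This contradicts weak convergence to $p$ and proves the claim.

*Step 3: the density.* By the Arzelà–Ascoli theorem, a subsequence of $u_N$ converges uniformly on $I$ to a function $u$. By (9), both $\frac k2\chi+u$ and $\frac k2\chi-u$ are convex. Summing (10) gives, for some constants $c_N$,

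$$
\pi_N(a)=c_N(1+o(1))\exp\int_{1/2}^{a/N}\frac{u-v'}{v}
$$

uniformly on $I$. By weak convergence, $p$ has a density on the interior of $I$ that is a constant multiple of this exponential. The constant is positive, since the interior contains support points. This density satisfies $(vp)'/p=u$. Since $\delta$ can be arbitrarily small, $K(p)\le k$. ■

Let $k_n$ be the least honest lag for buyer $n$, with $k_n=\infty$ if there is none. The two propositions combine to give our main result.

**Corollary 1:** *For every nondegenerate prior on $(0,1)$,*

$$
K(p)\le\liminf_n k_n\le\limsup_n k_n\le\lfloor K(p)\rfloor+1.
$$

*If $K(p)$ is finite and is not a positive integer, then $k_n=\lfloor K(p)\rfloor+1$ for all large $n$. Some fixed lag makes truthful reporting a Nash equilibrium if and only if $K(p)<\infty$.*

Multiplying a beta density by $e^{\lambda\theta}$ adds $\lambda v$ to $\psi$ and gives $K=|\lambda|$. Every positive integer is therefore the eventual least lag for some prior. Smoothness alone is not enough. If the log-odds of quality are normally distributed, then $\psi$ is a nonconstant affine function of $\operatorname{logit}\theta$. It is unbounded, so $K=\infty$ and no fixed lag works.

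### The Direction of Lies

When the curvature is finite and $\psi''$ is continuous, we can say where a short lag fails.

**Proposition 3:** *Suppose $K(p)<\infty$ and $\psi$ is twice continuously differentiable near $x\in(0,1)$. If $k$ is fixed and $a/n\to x$, then*

$$
n^4\big[C(a\pm1|a)-C(a|a)\big]\to k\big[k\pm2v(x)\psi''(x)\big].
$$

**Proof of Proposition 3:** As three points approach $x$, the ratio of the second divided differences of $\psi$ and $\chi$ tends to $v(x)\psi''(x)$. Triples outside a fixed neighborhood of $x$ make an exponentially small contribution to (7). By (5) and (8), $n^3D(\chi)\to1/v(x)$. Hence $n^3s_N(a+i)\to\psi''(x)$ for bounded $i$. Also $nd_n\to1$ and $nd_N\to1$ by (6), and $\operatorname{Var}J\to kv(x)$. Lemma 1 gives the limit. ■

These failures occur at typical histories. Take $p\propto e^{\lambda\theta}$ with $\lambda>k$, and a seller whose quality satisfies $4\lambda\theta(1-\theta)>k$. Almost surely, every sufficiently late buyer who expects the others to be honest prefers a positive report, whatever he experienced.

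## 4 Alternative Distances

One might hope that another measure of disagreement, such as relative entropy, would work for more priors. But a regular distance that weights some reputation levels more heavily than others invites buyers to move toward the lightly weighted levels. No prior can offset this incentive with a fixed lag.

**Proposition 4:** *Let $p$ be any nondegenerate prior on $(0,1)$. If a fixed lag is honest for infinitely many buyers under the regular distance $(y-x)^2g(x,y)$, then $g(x,x)$ is constant.*

**Proof of Proposition 4:** We use Lemma 4 and its conventions. Write $m=m_N(a)$ and $d=d_N(a)$. For either recorded count $a'\in\{a,a+1\}$, the charge when $J=j$ is

$$
g(m,m)\,d^2\,\big[(j-km)^2+o(1)\big]. \tag{11}
$$

The increments of (3) in $j$ are $(1+o(1))d/v(m)$, and the likelihood ratio has mean one under $P_a$. Hence

$$
\frac{P_{a+1}(j)}{P_a(j)}=1+\frac{d\,(j-km)}{v(m)}+o(1/n).
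$$

The second and third central moments of the binomial law are $kv(m)$ and $kv(m)v'(m)$. So for both values of $a'$,

$$
\frac{C(a'|a+1)}{C(a'|a)}=1+\frac{d\,v'(m)}{v(m)}+o(1/n).
$$

By (2), $V(a+1)/V(a)$ lies between these two ratios. Thus $\ln[V(a)/v(m_N(a))]$ changes by $o(1/n)$ at each step, and by $o(1)$ over the whole interval.

By (11), $V(a)/v(m)\sim k\,g(m,m)\,d^2$. Therefore $Nd_N(a)\sim c_N\,g(a/N,a/N)^{-1/2}$ for some constants $c_N$. Summing over $a$ and using Lemma 4(c),

$$
c_N\int_x^{y}g(z,z)^{-1/2}\,dz\to y-x
$$

for every subinterval $[x,y]$. The continuous function $g(z,z)^{-1/2}$ thus has the same average on all subintervals, and is constant. ■

Now consider a Bregman divergence $F(y)-F(x)-F'(x)(y-x)$, where $F''$ is continuous and positive on $(0,1)$. With its arguments in either order, it is a regular distance with $g(x,x)=F''(x)/2$. Proposition 4 and Corollary 1 settle this class.

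**Corollary 2:** *For such a divergence and a nondegenerate prior on $(0,1)$, some fixed lag makes truthful reporting a Nash equilibrium if and only if the divergence is a multiple of squared distance and $K(p)<\infty$.*

## 5 Conclusion

With binary feedback, comparing posterior means can elicit honest reports even though a buyer affects the variance of his benchmark. The curvature of the prior measures this effect, and for late buyers any lag above the curvature overcomes it. When the curvature is infinite, as it is with finitely many types, no fixed lag does.

Our results concern the truthful equilibrium and do not exclude others. They also leave three questions open. When $K(p)$ is a positive integer, we place the eventual least lag at $K(p)$ or $K(p)+1$ without deciding between them. The bound $Ke^{47K}$ for the earliest buyers is crude, and we do not know whether those buyers ever need a longer lag than late ones. Finally, we have not treated rating scales with more than two points.
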